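# A Short Proof of the Regret Bounds for Multi-Armed Bandits With Costly Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a multi-armed bandit with costly probes, the learner may pay to see the current reward of one of $K$ arms before deciding which arm to pull. Elumar, Tekin, and Yağan showed that their UCBP algorithm has regret $O(\sqrt{KT\log T})$ over $T$ rounds, and $O(K\log T)$ for discrete rewards. Their proof splits the regret into several components and estimates these separately for each bound. We give a short proof without this decomposition. It compares the index of the chosen action directly with the reward of the threshold rule that is actually executed. The comparison yields one inequality with free parameters, which serves both bounds. The only concentration tool is Hoeffding's lemma. The algorithm and the assumptions are unchanged, and both bounds are recovered with equal or smaller constants.**

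***Index Terms*— Multi-armed bandits, probing, regret analysis, upper confidence bounds.**

## I. Introduction

A learner in a stochastic multi-armed bandit repeatedly chooses among arms with unknown reward distributions. The UCB algorithm [2] chooses the arm with the largest optimistic estimate. Its analysis is short because the loss in a round is at most the uncertainty about the arm observed, and every observation reduces that uncertainty.

Elumar, Tekin, and Yağan [1] study a model in which the learner may first *probe* an arm at a cost. It then either accepts the revealed reward or pulls a *backup* arm. Their algorithm, UCBP, makes this choice by comparing the revealed reward with a threshold, called the reference point. There appear to be two kinds of loss: the wrong arms may be selected, and the reference point may be wrong. The analysis in [1] bounds these separately.

We show that the simple picture for UCB survives. The index of a probe action is at most an optimistic estimate of what the learner would earn if the backup arm paid exactly the reference point. This fictitious payment differs from the real one only when the backup arm is pulled, and then that arm is observed. So the entire loss of a round can be charged to the arms observed in it.

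### A. Contributions

1) **One inequality for both bounds:** We prove a bound on the regret in excess of arbitrary tolerances (Lemma 3). Equal tolerances give the gap-independent bound. Tolerances equal to half the gaps give the gap-dependent bound.
2) **Full strength:** We recover the main result of [1], namely its Theorems 3 and 4, including all constants and for every cost $c\ge0$. No result of [1] is used.
3) **Sharper statements:** The leading gap-independent constant drops from $8(\sqrt6+\sqrt3)$ to $8\sqrt3$. In the gap-dependent bound, the reference point contributes at most one term instead of $K$.

## II. Problem Statement

### A. Multi-Armed Bandit Model With Probes

There are $K\ge2$ arms. In round $t$, arm $k$ has reward $r_k(t)\in[0,1]$ with distribution $\Gamma_k$ and mean $\mu_k$. All rewards are independent. The learner takes one of two kinds of action.

- The *pull* action $(i,\emptyset)$ reveals and earns $r_i(t)$.
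- The *probe* action $(i,j)$, $j\ne i$, reveals $r_i(t)$ at a known cost $c\ge0$. The learner then either earns $r_i(t)-c$, or pulls the backup arm, observes $r_j(t)$, and earns $r_j(t)-c$.

Write $a_t$ for the action, $r(t)$ for the net reward, and $o(t)$ for the set of arms observed in round $t$. With $g_k(x):=\mathbb E[\max(r_k(t),x)]$, the values of the actions are
$$\nu_{(i,\emptyset)}=\mu_i,\qquad \nu_{(i,j)}=g_i(\mu_j)-c .$$
As in [1], the action $a^*$ of largest value $\nu^*$ is assumed unique. The expected regret and the gaps are
$$R_T=T\nu^*-\mathbb E\sum_{t=1}^T r(t),\qquad \Delta_a=\nu^*-\nu_a,\qquad \Delta_{\min,k}=\min_{a\ne a^*:\,k\in a}\Delta_a .$$

We call the rewards *discrete* if all $\Gamma_k$ are supported on a set $\mathcal D=\{d_1<\dots<d_m\}$. In that case, let $\gamma_k=\min_l|d_l-\mu_k|$ if $\mu_k\notin\mathcal D$, and $\gamma_k=\min_l(d_{l+1}-d_l)$ otherwise. We only use that $\mathcal D$ has no point in $(\mu_k,\mu_k+\gamma_k)$.

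### B. The Bounds to Be Proved

Theorems 3 and 4 of [1] state that UCBP satisfies
$$R_T\le 8(\sqrt6+\sqrt3)\sqrt{KT\log T}+\frac{2\pi^2K^2}{3}+K, \tag{1}$$
$$R_T\le\sum_{k=1}^K\frac{192\log T}{\Delta_{\min,k}}+R_{\rm ref}(T)+\frac{2\pi^2K^2}{3}+K, \tag{2}$$
and, for discrete rewards,
$$R_T\le\sum_{k=1}^K\frac{192\log T}{\Delta_{\min,k}}+\sum_{k=1}^K\frac{96\log T}{\gamma_k}+\frac{2\pi^2K^2}{3}+K. \tag{3}$$
Here $R_{\rm ref}(T)$ is the loss caused by inexact reference points. Its definition is recalled in §IV-E, the only place where we need it.

## III. Related Works

### A. Bandits With Probes

The closest work is [1], which contains the only analysis of UCBP known to us, apart from its conference version. Our treatment of discrete rewards uses the observation behind its Lemmas 20 and 22: a wrong threshold is harmless unless a support point separates it from the right one. Earlier, [3] gave asymptotically optimal regret for Bernoulli arms with one costly, exact measurement per round. Models with several probes are studied in [4], [5].

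### B. Probabilistic Triggering and Stochastic Probing

A backup arm is a probabilistically triggered arm in the sense of [6]. Replacing a triggering probability by the indicator of an observation is called triggering probability equivalence in [7], and is also used in [1]. In [8], an executed policy is compared with its value under optimistic distributions, and each item is charged only when probed. This approach is sharpened in [9], [10]. Those papers analyze other algorithms, but Lemma 2 follows the same principle.

### C. Analysis of Optimistic Algorithms

Subtracting shares of a gap from confidence widths is the reverse amortization of [6], also used in [1], and is related to clipping [11]. The quantity in Lemma 3 is a version of the hinge regret of [12]. Handling underestimates by round and overestimates by sample count is familiar from minimax analyses such as [13]. Lemma 1 is a weak form of the Dvoretzky–Kiefer–Wolfowitz inequality [14], which we prove directly. We claim none of these techniques as new. Our contribution is the direct comparison that lets them act on the whole regret of UCBP at once.

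## IV. The UCBP Algorithm

Let $N_k(t)$ be the number of observations of arm $k$ before round $t$. Let $\hat\mu_k$ be their mean, and let $\hat g_k(x)$ be the average of $\max(r,x)$ over these observations $r$. Put $C_k=\sqrt{3\log t/N_k(t)}$. We suppress $t$ when it is clear. The indices of [1] are
$$U_{(i,\emptyset)}=\hat\mu_i+C_i,\qquad U_{(i,j)}=\hat g_i(\hat\mu_j+C_j)+C_i-c .$$

**Algorithm 1** UCBP [1]

1. In rounds $1,\dots,K$, pull each arm once.
2. In each round $t>K$, take an action $a_t$ of largest index.
3. If $a_t=(i,j)$ is a probe action, set the reference point $u=\hat\mu_j+3C_j$. Pull arm $i$ if $r_i(t)>u$, and arm $j$ otherwise.

### A. Analysis of UCBP

Assume $T>K$, since otherwise $R_T\le K$. Put $L=\log T$ and $x_+=\max(x,0)$. From now on, sums over $t$ run from $K+1$ to $T$.

Let $\mathcal H_t$ be the history up to and including the choice of $a_t$, and let $\delta_t:=\nu^*-\mathbb E[r(t)\mid\mathcal H_t]$. Then
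$$R_T\le K+\mathbb E\sum_t\delta_t,\qquad \delta_t\ge\Delta_{a_t}. \tag{4}$$
The second inequality holds because, once a probe has revealed $r_i(t)$, either choice earns at most $\max(r_i(t),\mu_j)-c$ in conditional expectation.

Whether arm $k$ is observed in round $t$ depends only on the past and on the current rewards of the other arms. Its successive observations are therefore the initial terms of an i.i.d. sequence with law $\Gamma_k$. This is the usual reward-stack model [15, §4.6]. Let $\hat g_{k,n}$ be the empirical version of $g_k$ built from the first $n$ terms, and define
$$W_{k,n}:=\sup_{x\ge0}|\hat g_{k,n}(x)-g_k(x)|,\qquad W_k:=W_{k,N_k(t)} .$$
Taking $x=0$ shows that $|\hat\mu_k-\mu_k|\le W_k$.

*Lemma 1 (Confidence Bound):* We have $W_{k,n}\le1$, and $\mathbb P(W_{k,n}>\epsilon)\le2e^{-2n\epsilon^2}$ for all $\epsilon>0$.

The proof is in the Appendix. Let $G_t$ be the event that $W_{k,n}\le\sqrt{3\log t/n}$ for all arms $k$ and all $1\le n\le t$. On $G_t$ we have $W_k\le C_k$ for every $k$. A union bound gives
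$$\sum_t\mathbb P(G_t^c)\le\sum_t 2Kt^{-5}\le\frac1{2K^3}\le1. \tag{5}$$

The next lemma is the key step.

*Lemma 2 (Regret of One Round):* Let $t>K$. If $a_t=(i,j)$ is a probe action and $p=\mathbb P(j\in o(t)\mid\mathcal H_t)$, then
$$\delta_t\le\mathbb 1\{G_t^c\}+(C_i+W_i)+p\,(3C_j+W_j).$$
If $a_t=(i,\emptyset)$, the same holds without the last term.

*Proof:* On $G_t$, every index is at least the value of its action. Indeed, $\hat\mu_k+C_k\ge\mu_k$ for all $k$, and since $\hat g_k$ is nondecreasing,
$$\hat g_k(\hat\mu_l+C_l)+C_k\ge\hat g_k(\mu_l)+C_k\ge g_k(\mu_l). \tag{6}$$
Outside $G_t$ we still have $\nu_a-U_a\le1$, because $c$ cancels. As $a_t$ has the largest index,
$$\delta_t\le\mathbb 1\{G_t^c\}+U_{a_t}-\mathbb E[r(t)\mid\mathcal H_t].$$

For a pull action, the last difference is $\hat\mu_i+C_i-\mu_i\le C_i+W_i$.

For a probe action, the learner would earn $\max(r_i(t),u)-c$ if the backup arm paid $u$. That arm is pulled with probability $p$ and pays $\mu_j$ on average, so
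$$\mathbb E[r(t)\mid\mathcal H_t]=g_i(u)-c-p\,(u-\mu_j). \tag{7}$$
On the other hand, $\hat\mu_j+C_j\le u$ gives
$$U_{a_t}\le\hat g_i(u)+C_i-c\le g_i(u)-c+C_i+W_i. \tag{8}$$
Subtract (7) from (8) and use $u-\mu_j\le3C_j+W_j$. □

### B. Regret in Excess of a Tolerance

Let $\phi(n)\ge0$ depend only on $n$ and the first $n$ samples of arm $k$. Then
$$\mathbb E\sum_t\mathbb P(k\in o(t)\mid\mathcal H_t)\,\phi(N_k(t))=\mathbb E\sum_{t:\,k\in o(t)}\phi(N_k(t))\le\sum_{n=1}^T\mathbb E\,\phi(n). \tag{9}$$
The equality holds because $\phi(N_k(t))$ is determined by $\mathcal H_t$. The inequality holds because each observation increases $N_k$.

*Lemma 3 (Excess Regret):* For any $\lambda_1,\dots,\lambda_K>0$, put $\lambda(a)=\max_{k\in a}\lambda_k$. Then
$$\mathbb E\sum_t\big(\delta_t-\lambda(a_t)\big)_+\le\sum_{k=1}^K\frac{48L}{\lambda_k}+2K+1 .$$

*Proof:* Define the charge
$$\phi_k(n)=\Big(\sqrt{\tfrac{6L}{n}}-\tfrac{\lambda_k}{4}\Big)_++\mathbb 1\Big\{W_{k,n}>\sqrt{\tfrac{L}{2n}}\Big\}+\Big(\sqrt{\tfrac{12L}{n}}-\tfrac{\lambda_k}{2}\Big)_+ .$$
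At $n=N_k(t)$, the first two terms together are at least $C_k+W_k-\lambda_k/4$, since $\sqrt3+1/\sqrt2<\sqrt6$ and $W_k\le1$. The third term is at least $2C_k-\lambda_k/2$.

For a probe action, $\lambda(a_t)\ge\frac14\lambda_i+\frac34p\lambda_j$. Lemma 2 therefore gives
$$\big(\delta_t-\lambda(a_t)\big)_+\le\mathbb 1\{G_t^c\}+\phi_i(N_i)+p\,\phi_j(N_j).$$
For a pull action the last term is absent. In both cases, each arm's charge is multiplied by its probability of being observed. By (5) and (9), the expected sum over $t$ is at most $1+\sum_k\sum_{n=1}^T\mathbb E\,\phi_k(n)$.

For $A,b>0$, monotonicity of the summand gives
$$\sum_{n\ge1}\big(\sqrt{A/n}-b\big)_+\le\int_0^{A/b^2}\big(\sqrt{A/x}-b\big)\,dx=\frac Ab .$$
Thus the first and third terms of $\phi_k$ each sum to at most $24L/\lambda_k$. By Lemma 1, the middle term has mean at most $2/T$, so it contributes at most $2$ per arm. □

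### C. Gap-Independent Expected Regret Upper Bound

*Theorem 4:* For every $c\ge0$, UCBP satisfies
$$R_T\le8\sqrt{3KT\log T}+3K+1 .$$

*Proof:* Set every $\lambda_k$ equal to $\lambda$. By (4) and Lemma 3, $R_T\le\lambda T+48KL/\lambda+3K+1$. Choose $\lambda=\sqrt{48KL/T}$. □

### D. Gap-Dependent Expected Regret Upper Bound

Let $R^*(T):=\mathbb E\sum_t\delta_t\mathbb 1\{a_t=a^*\}$ be the regret of the rounds in which the optimal action is taken.

*Theorem 5:* For every $c\ge0$, UCBP satisfies
$$R_T\le\sum_{k=1}^K\frac{192\log T}{\Delta_{\min,k}}+R^*(T)+5K+2 .$$
If $a^*$ is a pull action, then $R^*(T)=0$. If $a^*=(i,j)$ is a probe action and the rewards are discrete, then $R^*(T)\le96\log T/\gamma_j+1$.

*Proof:* Set $\lambda_k=\Delta_{\min,k}/2$. When $a_t\ne a^*$, we have $2\lambda(a_t)\le\Delta_{a_t}\le\delta_t$, and hence $\delta_t\le2(\delta_t-\lambda(a_t))_+$. The first claim follows from (4) and Lemma 3. An optimal pull action has $\delta_t=0$, which gives the second.

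For the third claim, let $a_t=a^*=(i,j)$. Outside $G_t$ we have $\delta_t\le1$, because $c$ cancels. On $G_t$ we have $\mu_j\le u\le\mu_j+4C_j$. The only loss then comes from rejecting a reward above $\mu_j$, so
$$\delta_t=\int_{(\mu_j,u]}(x-\mu_j)\,d\Gamma_i(x)\le4pC_j\le p\sqrt{48L/N_j}.$$
The interval $(\mu_j,u]$ contains no support point unless $4C_j\ge\gamma_j$, which requires $N_j\le48L/\gamma_j^2$. By (5) and (9),
$$R^*(T)\le1+\sum_{1\le n\le48L/\gamma_j^2}\sqrt{\frac{48L}{n}}\le1+\frac{96L}{\gamma_j}. \qquad\square$$

### E. Discussion of the Results

*1) Recovering the original statements:* For $K\ge2$ we have $5K+3\le2\pi^2K^2/3+K$. Hence Theorem 4 implies (1), and Theorem 5 implies (3). For (2), it suffices to check that $R^*(T)\le R_{\rm ref}(T)+1$.

The definition in [1, Eq. (4)] is $R_{\rm ref}(T)=\mathbb E\sum_t\mathbb 1\{\mathcal E_t\}D_t$. Here $D_t\in[-1,1]$ is the reward that $a_t$ would earn with reference point $\mu_j$, minus the reward it actually earns. It is zero for a pull action. The event $\mathcal E_t$ requires, for all sample sizes up to $t$, that the index of $a^*$ be at least $\nu^*$ and that each action's lower index be at most its value. The lower index is obtained by replacing each $C_k$ with $-C_k$.

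The argument of (6), and the same argument with signs reversed, show that $G_t\subseteq\mathcal E_t$. Also $\mathbb E[D_t\mid\mathcal H_t]=\delta_t-\Delta_{a_t}$, which is nonnegative and equals $\delta_t$ when $a_t=a^*$. By (5),
$$R^*(T)\le\mathbb E\sum_tD_t\le R_{\rm ref}(T)+1 .$$

*2) What is simpler:* Table I compares the two proofs. In [1], the index is compared with the ideal value $g_i(\mu_j)-c$. This requires an estimate of the increment of $g_i$, a conversion between two triggering probabilities, and a separate bound for the reference point error. In (7) and (8), $g_i$ is evaluated at the same point $u$ and cancels. The reference point needs separate attention only in the last claim of Theorem 5, for the single action $a^*$.

TABLE I
COMPARISON OF THE TWO PROOFS

| Step | Proof in [1] | This proof |
|---|---|---|
| Concentration | Fact 15, Corollaries 16 and 17, Lemma 19 | Lemma 1 and (5) |
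| Loss in a round | Two decompositions (Lemmas 1 and 2), Corollary 18, Lemma 20 | Lemma 2 |
| Conversion of triggering probabilities | Once for each theorem | Not needed |
| Gap-independent sums | Three, for $R_{s,1}$, $R_{s,2}$ and $R_{\rm ref}$ | Lemma 3 |
| Gap-dependent sum | Appendix D | Lemma 3 again |
| Discrete rewards | Lemma 22, for all actions | Same idea, for $a^*$ only |

## V. Concluding Remarks

We derived both regret upper bounds for UCBP from one comparison between its index and the reward it actually earns. The proof also shows that the regret is logarithmic for arbitrary rewards in $[0,1]$ whenever the optimal action is a pull. The lower bound and the baseline algorithms of [1] are separate results and are not treated here. A natural next question is whether an identity like (7) can be used to analyze the multiple-probe algorithm proposed in [1].

## Appendix
## Proof of Lemma 1

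*Fact 6 (Hoeffding's Lemma [16]):* If $Z$ is the average of $n$ independent random variables in $[0,1]$, then $\mathbb E\,e^{s(Z-\mathbb EZ)}\le e^{s^2/(8n)}$ for every real $s$.

Let $F$ be the distribution function of $\Gamma_k$, and let $\hat F$ be the empirical distribution function of the first $n$ samples. For $r\in[0,1]$ and $x\ge0$, we have $\max(r,x)=x+\int_0^1\mathbb 1\{x\le y<r\}\,dy$. Therefore
$$W_{k,n}\le\int_0^1|\hat F(y)-F(y)|\,dy\le1 .$$
For $s>0$, Jensen's inequality, the bound $e^{|z|}\le e^z+e^{-z}$, and Fact 6 give
$$\mathbb E\,e^{sW_{k,n}}\le\int_0^1\mathbb E\,e^{s|\hat F(y)-F(y)|}\,dy\le2e^{s^2/(8n)} .$$
Markov's inequality with $s=4n\epsilon$ completes the proof. □
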